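# ONE KEY, $d$ ROWS: PHASE-ADDRESSED MEMORY AS A SHIFT REGISTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Delta-rule models keep associations in a matrix with $d$ rows, where a repeated key ordinarily erases its previous value. The capacity theorem for Oscillatory Delta Networks states that a suitable rotation between writes lets one key hold $d$ values, the most that a matched linear readout allows. Its existing proof evaluates address overlaps with a trigonometric sum, converts overlaps into recall errors through a triangular system, and bounds capacity by a separate dimension count. We give a simpler proof in which the dimension count yields both the construction and the limit. Applied to the invariant planes of a signed shift, it shows that the rotating memory is a shift register in other coordinates. Applied to the rows of the state, it gives the capacity limit. No overlap is computed, and the only result we quote is the normal form of an orthogonal matrix. The argument also shows that the spectrum and key energies are forced, and that the error bound is attained at every load above $d$.

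## 1 INTRODUCTION

Linear attention and its delta-rule successors compress a sequence into a matrix of key–value associations (Katharopoulos et al., 2020; Schlag et al., 2021). Writes that share a key compete for one direction of this matrix, however large it is. Oscillatory Delta Networks (ODN; Anonymous, 2027) address this by rotating the state between writes. The main theorem of that paper, which we call the *capacity theorem*, has three parts:

1. Without rotation, a repeated key retains only its last value under the delta rule.
2. With odd-harmonic frequencies and equally spaced writes, any unit key with equal energy in all oscillators stores $d$ values exactly.
3. For $N$ values, no write rule brings the worst mean squared error of a matched linear readout below $1-d/N$.

These are ODN Propositions 3 and 4, together with the identical-key case of ODN Proposition 1.

The original proof starts from the oscillators and verifies that their addresses are orthogonal. We go in the opposite direction. We start from a shift register, whose addresses are coordinate vectors and whose rows are the stored values, and ask which oscillators it contains. Its characteristic polynomial supplies the frequencies. Its $d$ addresses share each two-dimensional oscillator equally, which supplies the key energy $2/d$.

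This paper contributes:

- **One count for both halves of the theorem.** The argument that limits capacity also proves that the limit is reached. This removes the overlap kernel, the cosine sum, and the triangular error identity (Section 4; the complete proof is Appendix A).
- **An explanation of the hypotheses.** For one key and equally spaced writes, odd harmonics and equal energies are necessary for $d$ orthonormal addresses (Proposition 6).
- **Behavior beyond capacity.** The delta rule keeps the latest $d$ values of any stream. With a rescaled spectrum and write strength, one key attains the bound $1-d/N$ for every $N\ge d$ (Proposition 7).

## 2 Related Work

**Associative memories with rotating states.** Exact recall from orthonormal keys is classical (Kohonen, 1972; Schlag et al., 2021). Rotations enter recent linear recurrences through Selective RoPE (Movahedi et al., 2026) and phase-controlled delta memories (Zhang, 2026). The capacity theorem and its spectrum are due to Anonymous (2027), whose proof is the only one of the full statement that we know. We keep that statement and use none of its supporting lemmas.

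**Shift registers and Fourier memories.** Jaeger (2002) bounded the short-term memory of a recurrent network by its dimension. White et al. (2004) studied shift registers expressed in an arbitrary orthonormal basis, and we borrow this picture from them. For the delta rule, the closest precedent is the LMS spectrum analyzer of Widrow et al. (1987), where equally spaced phasors produce an exact sliding Fourier transform. Our sliding-window statement is a real, odd-harmonic version of theirs. Chen et al. (2026) also express a slot memory as a diagonal recurrence in Fourier coordinates. The link between shifts and oscillators is therefore well known. We use it to reach ODN's spectrum and all of its admissible keys without writing down a Fourier basis.

**Dimension counts and frames.** Proposition 1 is the classical argument for the Kolmogorov width of an orthonormal set (Pinkus, 1985); Li & Zhang (2026, Lemma 2.5) give a recent instance. ODN proves its dimension limit by a matrix form of the same count. Projecting an orthonormal orbit onto an invariant subspace is a standard source of equal-norm tight frames (Han & Larson, 2000). The addresses in Proposition 7(b) form a real harmonic frame (Goyal et al., 2001), and Christensen et al. (2025) give spectral characterizations of cyclic frames related to Proposition 6. Our contribution is to reduce the whole capacity theorem to this one count.

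## 3 Rotating Memories and Shift Registers

### 3.1 From Rotated Writes to Recall Error

We use the setting of the capacity theorem, with unit retention and unit write strength. Let $d=2m$, and call each consecutive pair of coordinates an oscillator. The block-diagonal matrix $\mathcal R(a)$ rotates oscillator $r$ by the angle $\omega_r a$. Unit keys $k_t\in\mathbb R^{1\times d}$ and values $v_t\in\mathbb R^{1\times d_v}$ arrive at internal times $H_1\le\dots\le H_N$. With $S_0=0$ and $H_0=H_1$, the state evolves by

$$
\bar S_t=\mathcal R(H_t-H_{t-1})S_{t-1},\qquad
S_t=\bar S_t+k_t^\top e_t,\qquad
e_t=\begin{cases}v_t&\text{(Hebbian)},\\ v_t-k_t\bar S_t&\text{(delta)}.\end{cases}
\tag{1}
$$

Association $i$ has address and matched read

$$
x_i=k_i\mathcal R(H_N-H_i)^\top,\qquad \widehat v_i=x_iS_N. \tag{2}
$$

Reading at a later time rotates the state and the addresses together, which changes neither the reads nor the inner products of addresses. *Static addressing* is the case $\mathcal R\equiv I$.

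Statements about error assume that the values are independent of the addresses and satisfy $\mathbb E[v_iv_j^\top]=\delta_{ij}$. Thus the values are orthonormal for the inner product $\langle a,b\rangle_{\mathbb E}=\mathbb E[ab^\top]$ on square-integrable random row vectors. The worst-item error is

$$
\mathcal E_N=\max_{i\le N}\mathbb E\|\widehat v_i-v_i\|_2^2=\max_{i\le N}\|\widehat v_i-v_i\|_{\mathbb E}^2 .
$$

### 3.2 A Shift Register with a Sign

Let $b_1,\dots,b_d$ be the standard basis columns, and define the signed shift $Z$ by

$$
Zb_j=b_{j+1}\quad(j<d),\qquad Zb_d=-b_1. \tag{3}
$$

The *register* is Equation 1 with transport $Z$ and key $b_1^\top$ at every step. Transport moves each row of the state down by one and brings the last row, negated, to the top. A Hebbian write adds $v_t$ to the top row, and a delta write replaces that row by $v_t$. On the rows $s_1,\dots,s_d$, one step is therefore

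$$
(s_1,\dots,s_d)\longmapsto
\begin{cases}
(v_t-s_d,\ s_1,\dots,s_{d-1})&\text{(Hebbian)},\\
(v_t,\ s_1,\dots,s_{d-1})&\text{(delta)}.
\end{cases}
\tag{4}
$$

## 4 Capacity from One Dimension Count

The *energy* of a vector in a subspace is the squared length of its orthogonal projection. The count we use says that the energies of orthonormal vectors in a subspace add up to at most its dimension, with equality for a basis (Proposition 1). This section describes the argument, and Appendix A gives the formal statements and proofs.

### 4.1 Static Addressing Uses One Row

Without transport, every write under a repeated key lands in the same row, once that key is taken as a coordinate axis. The delta rule leaves the last value there, and the Hebbian rule leaves the sum. For $N\ge2$ the errors are $2$ and $N-1$ (Proposition 2).

### 4.2 Odd Harmonics Turn the Memory into the Register

Write $k^{(r)}$ for the coordinates of a key $k$ in oscillator $r$. For $\tau>0$, the ODN construction is

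$$
\omega_r=\frac{(2r-1)\pi}{d\tau},\qquad H_t=H_1+(t-1)\tau,\qquad k_t=k,\qquad \|k^{(r)}\|_2^2=\frac1m. \tag{5}
$$

The register has exactly these parameters. The eigenvalues of $Z$ solve $z^d=-1$, so its rotation angles are the odd multiples of $\pi/d$. Its addresses form one orbit, so each has energy $2/d=1/m$ in each rotation plane. The two memories differ only by an orthogonal change of coordinates, and exact recall can be read off Equation 4 (Proposition 3).

### 4.3 The Same Count Limits Every Memory

All reads are combinations of the $d$ rows of the state. The $N$ orthonormal values have total energy at most $d$ in the span of the reads, so the squared errors add up to at least $N-d$ (Proposition 4).

Table 1 compares the two proofs. The original can be shortened with standard facts, by using Fourier orthogonality for the cosine sum and an induction for the triangular system. That version still has three separate arguments: it evaluates the overlaps, deduces recall from them, and counts dimensions. Here the count, which both versions need anyway, does the work of the overlap calculation, and recall is immediate. The one added ingredient is the textbook normal form, for which we need only the eigenvalues of $Z$.

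Table 1: Ingredients of the two proofs. Equation numbers in the middle column refer to Anonymous (2027).

| Claim | Original proof | This proof |
|---|---|---|
| Orthonormal addresses | Overlap kernel and cosine-sum identity (Eqs. 8, 30) | Normal form and dimension count |
| Exact recall | Gram matrix and triangular error identity (Eqs. 22–24) | The rows are the values |
| Dimension limit | Trace of a projector | The same dimension count |

## 5 Conclusion

An odd-harmonic ODN with a single equal-energy key is a shift register in rotated coordinates. Both constants in its capacity theorem come from dividing a dimension among orthonormal vectors: $d$ addresses share a plane, giving $2/d$, and $N$ values share $d$ rows, giving $d/N$. Like the original theorem, our proof concerns orthogonal transport with unit retention. ODN's separate estimates for random keys and log-uniform spectra are not treated here.

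## AI USE STATEMENT

This paper, including its proofs, was written by an AI language model.

## A Proof of the Capacity Theorem

Propositions 2–4 are the three parts of the theorem, in the setting of Section 3.

### A.1 The Normal Form and the Dimension Count

We quote the *normal form of an orthogonal matrix* (Horn & Johnson, 2013, Section 2.5). In a suitable orthonormal basis, a real orthogonal matrix is block diagonal. It has one planar rotation by $\theta$ for each eigenvalue pair $e^{\pm\mathrm i\theta}$ with $0<\theta<\pi$, and one $1\times1$ block for each real eigenvalue.

**Proposition 1 (dimension count).** *Let $u_1,\dots,u_n$ be orthonormal in a real inner product space, and let $P$ be the orthogonal projection onto a finite-dimensional subspace $W$. Then $\sum_i\|Pu_i\|^2\le\dim W$, with equality if the $u_i$ form a basis of the whole space.*

*Proof.* For an orthonormal basis $(w_j)$ of $W$, the sum equals $\sum_j\sum_i\langle w_j,u_i\rangle^2$. Each inner sum is the energy of the unit vector $w_j$ in the span of the $u_i$. It is at most one, and equals one if that span is the whole space. □

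### A.2 Static Addressing

**Proposition 2 (one key without transport).** *Under static addressing with a single unit key $k$, every read is $v_N$ for the delta rule and $v_1+\dots+v_N$ for the Hebbian rule. For $N\ge2$, the errors are $\mathcal E_N=2$ and $\mathcal E_N=N-1$, respectively.*

*Proof.* Every read is $kS_N$. Multiplying Equation 1 by $k$ gives $kS_t=v_t$ for the delta rule and $kS_t=kS_{t-1}+v_t$ for the Hebbian rule. The errors follow because the values are orthonormal. □

### A.3 Exact Recall and the Capacity Limit

**Proposition 3 (one key stores $d$ values).** *Assume Equation 5 and $N\le d$. The addresses are orthonormal, and hence form a basis when $N=d$. Both write rules give $\widehat v_i=v_i$ for all $i\le N$, whatever the values are.*

*Proof.* The matrix $Z$ is orthogonal and is the companion matrix of $z^d+1$. Its eigenvalues are therefore $e^{\pm\mathrm i(2r-1)\pi/d}=e^{\pm\mathrm i\omega_r\tau}$ for $r=1,\dots,m$. The normal form splits $\mathbb R^d$ into orthogonal planes $W_1,\dots,W_m$, with axes in which $Z$ has the matrix $\mathcal R(\tau)$.

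Since $Z$ rotates each plane and $b_{j+1}=Zb_j$, the vectors $b_1,\dots,b_d$ all have the same energy in $W_r$. These energies add up to $2$ by Proposition 1, so each is $2/d=1/m$. The component of $b_1$ in $W_r$ thus has the same length as $k^{(r)}$. Turn the axes of each $W_r$ until this component has coordinates $k^{(r)}$. Planar rotations commute, so the matrix of $Z$ is still $\mathcal R(\tau)$, while $b_1$ now has coordinates $k^\top$.

An orthogonal change of coordinates preserves Equations 1 and 2, the reads, and inner products. We may therefore take $\mathcal R(\tau)=Z$ and $k=b_1^\top$. In Equation 4, the last row is zero before each of the first $d$ writes. Under either rule, the rows of $S_N$ are then

$$
v_N,\ v_{N-1},\ \dots,\ v_1,\ 0,\ \dots,\ 0.
$$

The addresses $x_i=(Z^{N-i}b_1)^\top=b_{N-i+1}^\top$ are distinct coordinate vectors, and $x_i$ selects the row $v_i$. □

**Proposition 4 (capacity limit).** *Let $x_1,\dots,x_N\in\mathbb R^{1\times d}$ be any addresses independent of the values. Let $S$ be any random $d\times d_v$ state, with arbitrary dependence on addresses and values. The reads $\widehat v_i=x_iS$ satisfy $\mathcal E_N\ge1-d/N$.*

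*Proof.* We may assume that $\mathcal E_N$ is finite, so the reads are square-integrable. Condition on the addresses; by independence, the values remain orthonormal. The reads are now fixed linear combinations of the $d$ random rows of $S$, so they span a space $W$ of random vectors with $\dim W\le d$. Let $P$ project orthogonally onto $W$. Since $Pv_i$ is the point of $W$ closest to $v_i$, Proposition 1 gives

$$
\sum_{i=1}^N\|\widehat v_i-v_i\|_{\mathbb E}^2\ \ge\ \sum_{i=1}^N\bigl(1-\|Pv_i\|_{\mathbb E}^2\bigr)\ \ge\ N-d.
$$

Average this inequality over the addresses. The largest of the $N$ errors is then at least $(N-d)/N$. □

This completes the proof of the capacity theorem.

## B Further Results

Nothing in Appendix A depends on this appendix.

### B.1 Similar Keys

The remaining bounds of ODN Proposition 1 also need no triangular system. As in the original proof, the delta-rule bound comes from the second-to-last association.

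**Proposition 5 (overlapping addresses).** *If $N\ge2$ and $|x_ix_j^\top|\ge c_0>0$ for all $i\ne j$, then $\mathcal E_N\ge(N-1)c_0^2$ for the Hebbian rule and $\mathcal E_N\ge c_0^2$ for the delta rule.*

*Proof.* Condition on the addresses. Unrolling Equation 1 gives $S_N=\sum_jx_j^\top e_j$ and $k_t\bar S_t=\sum_{j<t}(x_tx_j^\top)e_j$. For the Hebbian rule, $\widehat v_i-v_i=\sum_{j\ne i}(x_ix_j^\top)v_j$, which has squared norm at least $(N-1)c_0^2$. For the delta rule, $\widehat v_{N-1}-v_{N-1}=(x_{N-1}x_N^\top)e_N$. The residual $e_N$ is $v_N$ minus a linear combination of earlier values, so $\|e_N\|_{\mathbb E}\ge1$. Averaging over the addresses preserves both bounds. □

### B.2 The Spectrum and the Key Energies Are Forced

**Proposition 6 (converse).** *Suppose $d$ writes with one unit key $k$ and spacing $\tau$ have orthonormal addresses. Then the numbers $e^{\pm\mathrm i\omega_r\tau}$ are the $d$ roots of $z^d=-1$, and $\|k^{(r)}\|_2^2=1/m$ for every $r$.*

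*Proof.* Put $R=\mathcal R(\tau)$. By hypothesis, the vectors $u_j=R^{j-1}k^\top$ for $j=1,\dots,d$ form an orthonormal basis. The unit vector $Ru_d$ is orthogonal to $Ru_j=u_{j+1}$ for all $j<d$, so $Ru_d=\pm u_1$. An unsigned cycle of even length has determinant $-1$, whereas $\det R=1$, so the sign is minus. Thus $R$ has the matrix $Z$ in this basis, which determines its eigenvalues. The $u_j$ have equal energy in each oscillator, and Proposition 1 makes that energy $2/d$. □

### B.3 More Writes Than Rows

**Proposition 7 (beyond capacity).** *Let $N\ge d$.*

*(a) Under Equation 5, the delta rule recalls the latest $d$ values exactly.*

*(b) Keep the key and write times of Equation 5, but take $\omega_r=(2r-1)\pi/(N\tau)$ and the scaled Hebbian write $e_t=(d/N)v_t$. Then every association has error exactly $1-d/N$.*

*Proof.* (a) The change of coordinates in Proposition 3 does not depend on $N$. By Equation 4, the delta rule leaves the rows $v_N,\dots,v_{N-d+1}$, and the latest $d$ addresses select them.

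(b) Now let $Z$ be the signed shift on $\mathbb R^N$, with standard basis $b_1,\dots,b_N$. Its characteristic polynomial is $z^N+1$. Since $2m-1<N$, its normal form includes planes with angles $(2r-1)\pi/N$ for $r=1,\dots,m$. Let $W$ be their sum, and let $P$ be the orthogonal projection onto $W$, which commutes with $Z$.

By the count in Proposition 3, each $b_j$ has energy $2/N$ in each plane, and hence $d/N$ in $W$. Turning the axes as before identifies $W$ with $\mathbb R^d$ so that $Z|_W=\mathcal R(\tau)$ and $k^\top=\sqrt{N/d}\,Pb_1$. Put $u_i=b_{N-i+1}$. Then $x_i^\top=\sqrt{N/d}\,Pu_i$ and $S_N=(d/N)\sum_jx_j^\top v_j$, so

$$
v_i-\widehat v_i=\sum_{j=1}^N\langle u_i-Pu_i,\,u_j\rangle\,v_j .
$$

The $u_j$ form an orthonormal basis and the $v_j$ are orthonormal, so the error is $\|u_i-Pu_i\|_2^2=1-d/N$. □
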